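# Modular stability tests for switched linear differential systems: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable linear plant $W$ in feedback with one of finitely many stable linear devices, selected by an arbitrary switching signal. Devices outside the loop keep running, or are shut down and later restarted from rest. We determine, up to absolute constants, which bounds on the gain of each device in terms of its order guarantee stability for any number of devices. If all devices keep running and have order at most $d\ge2$, the critical gain lies between $(8d+1)^{-1/2}/\|W\|_\infty$ and eight times this value, for every nonzero plant. For devices of unrestricted order, a nonincreasing gain bound $\psi(d)$ can be scaled to guarantee stability with all plants of gain at most one if and only if $\sum_d\psi(d)^2<\infty$. We also show that quadratic multiple Lyapunov functions cannot establish the fixed-order criterion for systems with standard gluing conditions, and that pairwise positive-realness does not ensure the stability of three modes.

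## I. Introduction

Frequency-domain tests for stability under arbitrary switching are well understood when there are two modes. Two Hurwitz companion matrices share a quadratic Lyapunov function exactly when the ratio of their characteristic polynomials is strictly positive-real [2]. Mayo-Maldonado, Rapisarda and Rocha [1] proved a multivariable sufficient condition of this kind for *switched linear differential systems* (SLDS), in which higher-order differential equations are joined by *gluing conditions*.

The applications motivating [1], such as multi-controller loops and power systems with disconnectable loads, have many modes. For these, [1] provides linear matrix inequalities (LMIs) that couple the modes and must be solved again whenever one is added. Thus the modelling is modular, but the stability analysis is not. We ask whether each component can be certified once, from its own transfer function, so that *every* collection of certified components is stable under arbitrary switching.

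For a single device $G$ in feedback with a plant $W$, the small-gain condition $\|G\|_\infty\|W\|_\infty<1$ is such a certificate. With several running devices, however, the switch can select the largest output at every instant. Summing the output energies of $N$ devices costs a factor $\sqrt N$, which destroys modularity. For devices of order at most $d$, the peak-gain estimates of [3], [4] cost a factor $2d+1$, and they also require the peak gain of the plant in place of $\|W\|_\infty$.

In this paper we show that for stable plants and devices the true cost is of order $\sqrt d$. When all devices keep running, the factor $\sqrt{8d+1}$ suffices, whatever the number of devices, the number of channels and the order of the plant. For $d\geq 2$ this factor is within eight of the best possible one for *every* nonzero plant. When the orders are unrestricted, we obtain a necessary and sufficient square-summability condition for a gain specification to be valid, after scaling, for all plants of gain at most one. With different absolute constants, both results allow arbitrary shutdowns and restarts from rest, so that the modes have different state spaces.

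The closest work in control theory addresses different questions. Hespanha and Morse [5] *design* realisations and reset maps that make switching safe, whereas we follow [1] in regarding the gluing conditions as given. The gain of a given switched system is studied in [6] for slow switching and in [7] through differential inequalities. The frozen-time estimates of [8] depend on the rate of variation. Uniform stability of general switched linear systems has recently been shown to be undecidable [9], which is one reason to look for conditions that are tight over a class of systems.

The closest estimate comes from harmonic analysis. Oberlin's maximal-multiplier theorem [10], which rests on the variation-norm Carleson theorem [11], can be combined with Spijker's lemma [12]. For scalar devices that never stop, this gives a factor $C_\varepsilon d^{1/2+\varepsilon}$. Our estimate has the optimal exponent, has an explicit constant, and holds for matrices. Its proof combines balanced realisations with the Kolmogorov–Seliverstov–Plessner linearisation method [13, Ch. XIII].

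The paper is organised as follows. Section II defines the systems, and Section III contains the main results. Section IV treats standard gluing conditions, quadratic Lyapunov functions and positive-realness, and answers a question left open in [1]. Appendix I collects notation and background material, and Appendix II contains the proofs.

## II. Switched Systems with a Bank of Devices

### A. Basic definitions

A rational matrix is *stable* if it is proper and its poles have negative real parts. We consider a *plant* and a *bank* of $N$ *devices*,

$$P\left(\tfrac{d}{dt}\right)y=Q\left(\tfrac{d}{dt}\right)u,\qquad P_k\left(\tfrac{d}{dt}\right)z_k=Q_k\left(\tfrac{d}{dt}\right)y,\quad k=1,\dots,N .$$

The polynomial matrices $P$ and $P_k$ are Hurwitz, $W:=P^{-1}Q$ and $G_k:=P_k^{-1}Q_k$ are proper, and each $z_k$ has the dimension of $u$. The *order* of device $k$ is the McMillan degree $\deg G_k$, and its *gain* is $\|G_k\|_\infty$. We fix minimal state maps (see App. I-B) for the plant and the devices. The loop is *regular* if every $I-G_k(\infty)W(\infty)$ is nonsingular.

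**Definition 1.** The *full SLDS* of a regular loop has variable $w=\mathrm{col}(u,y,z_1,\dots,z_N)$ and one mode for each pair $(J,k)$ with $k\in J\subseteq\{1,\dots,N\}$. The laws of this mode are the plant equation, the equations of the devices $i\in J$, and

$$z_i=0\quad (i\notin J),\qquad u=z_k .$$

At a transition $(J,k)\to(J',k')$, the states of the plant and of the devices in $J\cap J'$ are continuous, and the devices in $J'\setminus J$ start from the zero state. The *standby SLDS* has only the modes with $J=\{1,\dots,N\}$.

Thus $J$ lists the running devices and $k$ is the one in the loop. By regularity, the states of the plant and of the running devices determine a unique trajectory of the mode, so the gluing conditions are well-posed in the sense of [1].

Switching signals are piecewise constant and right-continuous, with finitely many switches in bounded intervals. A SLDS is *asymptotically stable* if all its trajectories tend to zero. We call it *unstable* if some trajectory is unbounded on $[0,\infty)$. If the standby SLDS is unstable, so is the full one.

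**Definition 2.** A *schedule* is a nonincreasing function $\psi:\{0,1,2,\dots\}\to[0,\infty)$. We write $\|\psi\|^2:=\sum_{d\ge0}\psi(d)^2$, which may be infinite. A bank *complies* with $\psi$ if $\|G_k\|_\infty\le\psi(\deg G_k)$ for every $k$.

Compliance is checked on each device without knowledge of the others.

### B. Standard gluing conditions

The next definition extends the biproper case of [1, Sect. IV] to $N$ modes.

**Definition 3.** Let $R_1,\dots,R_N$ be nonsingular polynomial matrices with every $R_kR_\ell^{-1}$ proper. The behaviours $\ker R_k(\frac d{dt})$ then have a common minimal state map $X$. The *standard SLDS* has these behaviours as modes, and its gluing conditions require $X(\frac d{dt})w$ to be continuous.

For scalar equations of order $n$, this means that $w,\dot w,\dots,w^{(n-1)}$ are continuous.

## III. Modular Conditions for Stability

Let $\nu(G)$ be the sum of the Hankel singular values of $G$. For a given bank, put

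$$\gamma:=\max_k\|G_k\|_\infty,\quad \delta:=\max_k\|G_k(\infty)\|,\quad \nu:=\max_k\nu(G_k),\quad d:=\max_k\deg G_k .$$

Since $\delta\le\gamma$ and $\nu\le d\gamma$, we have

$$\kappa:=\sqrt{\delta^2+8\gamma\nu}\ \le\ \gamma\sqrt{8d+1}.\tag{1}$$

Let $g$ be the impulse response of $G-G(\infty)$. The output of a device started from rest $L$ time units earlier is

$$(G^{[L]}y)(t):=G(\infty)y(t)+\int_0^Lg(\tau)y(t-\tau)\,d\tau .$$

We write $Gy$ for $G^{[\infty]}y$. Our first result bounds the energy of the largest output of a bank.

**Theorem 1.** *There is an absolute constant $c_1\geq1$ such that, for all stable $G_1,\dots,G_N$ of equal size and all $y\in L_2(\mathbb R)$,*

$$\Big\|\max_k|G_ky|\Big\|_2\le\kappa\|y\|_2,\tag{2}$$

$$\Big\|\max_k\sup_{L\ge0}|G_k^{[L]}y|\Big\|_2\le c_1\kappa\|y\|_2 .\tag{3}$$

*Complex coefficients are allowed.*

*Proof:* See Appendix II. ∎

**Theorem 2.** *The loop is regular and the standby SLDS is asymptotically stable if either of the following holds:*

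1. *$\kappa\|W\|_\infty<1$, which is the case if $\gamma\sqrt{8d+1}\,\|W\|_\infty<1$;*
2. *the bank complies with a square-summable schedule $\psi$ such that $\|\psi\|\,\|W\|_\infty\le1/6$.*

*If the right-hand sides are divided by $c_1$, the full SLDS is asymptotically stable.*

*Proof:* See Appendix II. ∎

**Example 1.** Consider the resonant controllers $G_k(\xi)=\gamma a_k\xi/(\xi^2+a_k\xi+b_k)$, with $a_k,b_k>0$. Each equals $\frac\gamma2(1-U_k)$ with $U_k$ all-pass of order two, so $\nu=\gamma$ and $\delta=0$. The standby SLDS is therefore asymptotically stable if $\gamma\|W\|_\infty<1/\sqrt8$, however many controllers there are and however they are tuned. □

The next result shows that both conditions have the correct form. The loss of margin is caused by actual unbounded trajectories.

**Theorem 3.**

1. *Let $W\ne0$ be any stable plant, let $d\ge2$, and let $\gamma\|W\|_\infty>\sqrt{8/(d+1)}$. Some finite bank of strictly proper devices, of order at most $d$ and gain at most $\gamma$, has an unstable standby SLDS.*
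2. *Let $\psi$ be a schedule with $9\le\|\psi\|\le\infty$. There are a scalar strictly proper stable plant with $\|W\|_\infty\le1$ and a finite bank complying with $\psi$ whose standby SLDS is unstable.*

*Proof:* See Appendix II. ∎

Let $r_d(W)$ be the supremum of those $\gamma$ for which every bank of order at most $d$ and gain at most $\gamma$ gives a regular loop and an asymptotically stable standby SLDS. Call a schedule *safe* if every complying bank has this property with every stable plant of gain at most one. Theorems 2 and 3 give our main conclusion.

**Corollary 1.** *For every stable $W\ne0$ and every $d\ge2$,*

$$\frac1{\sqrt{8d+1}}\ \le\ r_d(W)\,\|W\|_\infty\ \le\ \sqrt{\frac8{d+1}} .$$

*A schedule has a safe positive multiple if and only if it is square-summable. Both statements also hold for the full SLDS, with the lower bound divided by $c_1$.*

**Remark 1.** Mixing orders has a cost of its own. For each fixed $d$, the gain bound $1/(3\sqrt{d+1})$ is adequate for standby banks of order at most $d$ when $\|W\|_\infty\le1$. Yet no positive multiple of the schedule $(d+1)^{-1/2}$ is safe. The plant that shows this depends on the multiple. □

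## IV. Positive-Realness and Lyapunov Functions for Standard SLDS

Theorem 1 also applies when the modes are given directly by higher-order equations.

**Theorem 4.** *Let $R_0$ be Hurwitz, and let the polynomial matrices $R_1,\dots,R_N$ satisfy $R_kR_0^{-1}=I-G_kW$, with $G_k$ and $W$ stable. If condition 1 or 2 of Th. 2 holds, the standard SLDS with modes $\ker R_k(\frac d{dt})$ is well defined and asymptotically stable.*

*Proof:* See Appendix II. ∎

With $W=I$ we obtain the mode-by-mode test

$$\deg(R_kR_0^{-1})\le d,\qquad \|I-R_kR_0^{-1}\|_\infty<\frac1{\sqrt{8d+1}}.\tag{4}$$

In the scalar case, $\deg(R_k/R_0)$ is the number of characteristic roots in which mode $k$ differs from the nominal one.

**Remark 2.** Let $R_1$ be Hurwitz, and let $R_2R_1^{-1}$ be biproper and strictly positive-real, also at infinity. Take $R_0=(R_1+R_2)/2$, $W=(R_1-R_2)(R_1+R_2)^{-1}$ and $G_2=-G_1=I$. Then $\kappa=1$ and $\|W\|_\infty<1$. Thus this case of the two-mode theorem of [1] is the case $d=0$ of Th. 4. □

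The multiple Lyapunov functions (MLFs) of [1, Th. 1] consist of one quadratic differential form per mode. Each is nonnegative and has negative derivative along its mode, and the value does not increase at switches. Stable systems without a quadratic Lyapunov function are well known [14]. We show that they occur under (4) with arbitrarily small gains, so the LMIs of [1] cannot yield Th. 4 with any constant.

**Proposition 1.** *Let $0<\varepsilon<1/3$, $n>e^{16/\varepsilon}$, $a_k=3^k$ and $R_0=\prod_{k=1}^n(\xi+a_k)$. The standard SLDS defined by the $2n$ polynomials*

$$R_k^\pm=R_0\Big(1\mp\frac{\varepsilon a_k}{\xi+a_k}\Big)$$

*satisfies (4) with $d=1$, but has no quadratic MLF.*

*Proof:* See Appendix II. ∎

Another natural modular test would require every *pair* of modes to have a strictly positive-real ratio. For monic Hurwitz polynomials of equal degree, define

$$\vartheta:=\max_{k,\ell}\ \sup_{\omega\in\mathbb R}\Big|\arg\frac{R_k(j\omega)}{R_\ell(j\omega)}\Big| .$$

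For two modes, $\vartheta<\pi/2$ implies stability in every degree. For three modes, no fixed angle does.

**Theorem 5.** *Consider standard SLDS defined by monic Hurwitz polynomials of degree $n$.*

1. *If $\vartheta<1/(12n)$, the SLDS is asymptotically stable, for any number of modes.*
2. *There is an absolute constant $c_2$ such that for every $n\ge3$ some SLDS with three modes and $\vartheta\le c_2/n$ is unstable.*

*Proof:* See Appendix II. ∎

**Remark 3.** The last remark of [1, Sect. IV] asks whether a MLF must exist when $MR_2R_1^{-1}$ is strictly positive-real for some polynomial matrix $M$, called a *positive-real completion*. The answer is negative. Take

$$M=(\xi^2+\varepsilon\xi+1)^2,\qquad R_1=M\,(\xi+2)^2,\qquad R_2=\xi+1 .$$

Then $MR_2/R_1=(\xi+1)/(\xi+2)^2$ is strictly positive-real. The gluing conditions of [1] preserve $w$ at a switch $1\to2$, and $w,\dots,w^{(5)}$ at a switch $2\to1$. After a switch $2\to1$ at time $0$ with $w(0)=1$, the trajectory has Laplace transform

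$$\frac{R_1(\xi)-R_1(-1)}{(\xi+1)R_1(\xi)} .$$

For $\varepsilon=0$ this has double poles at $\pm j$, so $|w(T)|>3$ for some $T>0$. The inequality persists for small $\varepsilon>0$, when both modes are Hurwitz. Alternating time $T$ in mode 1 with time $1$ in mode 2 multiplies $|w|$ by more than $3/e$ per period, so the SLDS is unstable. □

## V. Conclusions

We determined, up to absolute constants, when the gain and order of individual stable devices certify stability under arbitrary switching, for devices that keep running or restart from rest. The margin is of order $d^{-1/2}$ for a common order bound $d$, and is governed by square-summability for unrestricted orders. For three or more scalar modes with standard gluing conditions, a test on phase alone has a margin inversely proportional to the degree. We have not determined the best constants.

## Appendix I. Background Material

### A. Notation

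Coefficients are real unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_r}$ for the $\ell_r$ norm of the singular values. Further, $\|G\|_\infty=\sup_\omega\|G(j\omega)\|$ and $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$. A polynomial matrix is Hurwitz if its determinant is. The letter $c$ denotes absolute constants.

### B. State maps

A state map is a polynomial differential operator that produces a state variable from the system variables [16]. For the plant and the devices, minimal state maps give input/state/output equations with Hurwitz state matrices.

For nonsingular $R_0$, the rows of a minimal state map $X$ of $\ker R_0(\frac d{dt})$ can be taken as a basis of the polynomial row vectors $f$ with $fR_0^{-1}$ strictly proper. Then

$$\xi X=AX+BR_0\tag{5}$$

with constant $A$ and $B$, and $A$ is Hurwitz if $R_0$ is.

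### C. Hankel singular values

We use the following standard facts [3], [17]. The number $\nu(G)$ is the trace norm of the Hankel operator of $G$, so $\nu$ is a seminorm. Moreover, $\|G-G(\infty)\|_\infty\le2\nu(G)$. Each of the $\deg G$ Hankel singular values is at most $\sup_\omega\|G(j\omega)-F(-j\omega)\|$, for every stable $F$.

A stable $G$ has a *balanced* realisation $(A,B,C,D)$, whose two Gramians equal the diagonal matrix $\Lambda>0$ of Hankel singular values. Thus

$$\int_0^\infty\|Ce^{A\tau}\|_F^2\,d\tau=\int_0^\infty\|e^{A\tau}B\|_F^2\,d\tau=\nu(G).\tag{6}$$

Adding the two Lyapunov equations gives $(A+A^*)\Lambda+\Lambda(A+A^*)=-BB^*-C^*C$. Hence $A+A^*\le0$, and $e^{A\tau}$ is a contraction for $\tau\ge0$.

### D. Results from analysis

**(F1)** The function $Mf(t):=\sup_{r>0}r^{-1}\int_{t-r}^t|f|$ satisfies $\|Mf\|_2\le2\|f\|_2$ [18]. If $\phi\ge0$ is nonincreasing, then $\int_0^\infty\phi(\tau)|f(t-\tau)|d\tau\le Mf(t)\int_0^\infty\phi$.

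**(F2)** For $1<r<\infty$, the Riesz projection is bounded on $L_r(\mathbb R;S_r)$, independently of the size of the matrices [19, Ch. 5]. By modulation, so is the map sending $\hat q$ to the Fourier transform of $q\mathbf 1_{(-\infty,1]}$.

**(F3)** If $n$ is a power of two, there are signs $\epsilon_i=\pm1$ with $|\sum_{i=1}^n\epsilon_i\zeta^i|\le\sqrt{2n}$ for $|\zeta|=1$ (Rudin–Shapiro [20]).

**(F4)** Vectors $p_k,q_i$ in a Euclidean space satisfy Hilbert's inequality [18],

$$\Big|\sum_{k\ne i}\frac{\langle p_k,q_i\rangle}{k-i}\Big|\le\pi\Big(\sum_k|p_k|^2\Big)^{1/2}\Big(\sum_i|q_i|^2\Big)^{1/2}.$$

**(F5)** Let $E_d(\xi)=q_d(-\xi)/q_d(\xi)$, with $q_d(0)=1$, be the diagonal Padé approximant of $e^{-\xi}$ of degree $d\ge1$. The polynomial $q_d$ is a rescaled reverse Bessel polynomial. It is Hurwitz, it satisfies $|q_d(j\omega)|\ge1$, and [21], [22]

$$q_d(\xi)e^{-\xi}-q_d(-\xi)=\frac{(-1)^{d+1}\xi^{2d+1}}{(2d)!}\int_0^1e^{-\xi x}x^d(1-x)^d\,dx .$$

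Consequently $\|E_d\|_\infty=1$, and for $|\omega|\le d$,

$$|E_d(j\omega)-e^{-j\omega}|\le\frac{d}{2d+1}\prod_{i=1}^d\Big(\frac d{d+i}\Big)^2\le\frac18 .$$

## Appendix II. Proofs

We begin with a matrix form of von Neumann's inequality, whose proof we include for completeness.

**Lemma 1.** *Let $A$ be Hurwitz with $A+A^*\le0$. Let $H$ be stable, and let $h$ be the impulse response of $H-H(\infty)$. For every matrix $Z$ of compatible size,*

$$Y:=ZH(\infty)^*+\int_0^\infty e^{A\sigma}Zh(\sigma)^*d\sigma\quad\text{satisfies}\quad\|Y\|_F\le\|H\|_\infty\|Z\|_F .$$

*Proof:* Write $-(A+A^*)=E^*E$, and set $f_Z(t):=Ee^{At}Z$ for $t\ge0$ and $f_Z(t):=0$ otherwise. Since $\int_0^\infty e^{A^*t}E^*Ee^{At}dt=I$, we have $\int\|f_Z\|_F^2=\|Z\|_F^2$. For $t\ge0$,

$$f_Y(t)=f_Z(t)H(\infty)^*+\int_0^\infty f_Z(t+\sigma)h(\sigma)^*d\sigma .$$

The right-hand side, considered on all of $\mathbb R$, has Fourier transform $\hat f_Z(\omega)H(j\omega)^*$. The claim follows from Plancherel's theorem. ∎

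**Proof of Th. 1, inequality (2).** Choose a measurable index $k(t)$ attaining the maximum for the given $y$. With this choice fixed, define the bounded linear operator $(\mathcal Uf)(t):=(G_{k(t)}f)(t)$ on $L_2$. It suffices to prove that $\|\mathcal U^*\|\le\kappa$.

Put $D_t:=G_{k(t)}(\infty)$, and let $g_t$ be the impulse response of $G_{k(t)}-D_t$. Then

$$(\mathcal U^*v)(r)=D_r^*v(r)+\int_r^\infty g_t(t-r)^*v(t)\,dt .$$

The finitely many kernels decay exponentially, so Fubini's theorem gives

$$\|\mathcal U^*v\|_2^2=\int|D_t^*v(t)|^2dt+2\,\mathrm{Re}\int_{\mathbb R}\int_0^\infty v(t)^*K(t,\tau)v(t-\tau)\,d\tau\,dt,\tag{7}$$

where

$$K(t,\tau)=g_t(\tau)D_{t-\tau}^*+\int_0^\infty g_t(\tau+\sigma)g_{t-\tau}(\sigma)^*d\sigma .$$

Let $(A,B,C,D_t)$ be a balanced realisation of $G_{k(t)}$, and put $Z=e^{A\tau/2}B$. Then

$$K(t,\tau)=Ce^{A\tau/2}\Big(ZD_{t-\tau}^*+\int_0^\infty e^{A\sigma}Zg_{t-\tau}(\sigma)^*d\sigma\Big).$$

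Lemma 1 removes the dependence on the device selected at the earlier time:

$$\|K(t,\tau)\|\le\gamma\,\phi_t(\tau),\qquad\phi_t(\tau):=\|Ce^{A\tau/2}\|_F\,\|e^{A\tau/2}B\|_F .$$

The function $\phi_t$ is nonincreasing because $e^{A\tau}$ is a contraction. By (6) and the Cauchy–Schwarz inequality, $\int_0^\infty\phi_t\le2\nu$. Now (7) and (F1) yield

$$\|\mathcal U^*v\|_2^2\le\delta^2\|v\|_2^2+4\gamma\nu\int|v|\,Mv\le(\delta^2+8\gamma\nu)\|v\|_2^2 .\qquad∎$$

To treat restarts, let $\mathcal C(\gamma,\nu)$ be the $L_2$-closure of the set of impulse responses of complex, strictly proper, stable $G$ of the given size with $\|G\|_\infty\le\gamma$ and $\nu(G)\le\nu$. This set is absolutely convex. It is invariant under the modulations $g(\tau)\mapsto e^{j\omega\tau}g(\tau)$ and the dilations $g(\tau)\mapsto Lg(L\tau)$, since these preserve gains and Hankel singular values.

**Lemma 2.** *Let $G$ be stable and strictly proper, with impulse response $g$, $\|G\|_\infty\le\gamma$ and $\nu(G)\le\nu$. For $0<L<\infty$ there is an $L_2$-convergent expansion $g\mathbf 1_{[0,L]}=g^\circ+\sum_{i\in\mathbb Z}g_i$ with*

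$$g^\circ\in c\,\mathcal C(\gamma,\nu),\qquad g_i\in c\,\mathcal C(2^i\gamma,\lambda_i\nu),\qquad\lambda_i:=\min(2^{-3i},2^{-i/3}).$$

*Proof:* By dilation, assume $L=1$. Let $\rho(\tau)=1-\tau^2e^{2-2|\tau|}$ on $[-1,1]$ and $\rho=0$ elsewhere. This function is Lipschitz and compactly supported, so $\hat\rho$ is integrable. Hence $g^\circ:=\rho g$ is an integral of modulations of $g$, and belongs to $c\,\mathcal C(\gamma,\nu)$.

Put $q(\tau)=\tau e^{-\tau}g(\tau)$ for $\tau\ge0$ and $q=0$ otherwise. Then

$$g\mathbf 1_{[0,1]}-g^\circ=e^2\,\tau e^{-\tau}\,q\mathbf 1_{(-\infty,1]} .$$

In a balanced realisation, $\hat q(\omega)=-G'(1+j\omega)=C((1+j\omega)I-A)^{-2}B$. Cauchy's estimate gives $\|\hat q\|\le\gamma$. Splitting the squared resolvent and using Plancherel's theorem with (6) gives $\int\|\hat q\|_{S_1}\le2\pi\nu$. By (F2), the Fourier transform $f$ of $q\mathbf 1_{(-\infty,1]}$ therefore satisfies

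$$\int\|f\|_{S_r}^r\le c\,\gamma^{r-1}\nu\qquad\text{for }r=\tfrac43\text{ and }r=4 .$$

Let $f_i(\omega)$ be the part of the singular value decomposition of $f(\omega)$ with singular values in $(2^{i-1}\gamma,2^i\gamma]$. Then $f=\sum f_i$ in $L_2$, and the two estimates imply

$$\|f_i(\omega)\|\le2^i\gamma,\qquad\int\|f_i\|_{S_1}\le c\lambda_i\nu .$$

For $\tau\geq0$ define $g_i(\tau):=e^2\tau e^{-\tau}\frac1{2\pi}\int f_i(\omega)e^{j\omega\tau}d\omega$. These functions sum to the required remainder.

To place $g_i$ in the stated set, divide $[-n,n]$ into intervals $I_l$ of length $1/n$ with left endpoints $\omega_l$, and put

$$F_n(\xi):=\frac1{2\pi}\sum_l\frac1{(\xi+1-j\omega_l)^2}\int_{I_l}f_i .$$

By dominated convergence, the impulse response of $F_n$ tends to $e^{-2}g_i$ in $L_2$. Since $\sum_ln^{-1}(1+(\omega-\omega_l)^2)^{-1}\le\pi+1$, we have $\|F_n\|_\infty\le2^i\gamma$. For scalar $F$ and a constant matrix $Z$, the Hankel operator of $FZ$ is a tensor product, so $\nu(FZ)=\nu(F)\|Z\|_{S_1}$. Subadditivity now gives $\nu(F_n)\le c\lambda_i\nu$. ∎

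**Proof of Th. 1, inequality (3).** Put $\mathcal M_{\gamma,\nu}y:=\sup\{|g*y|:g\in\mathcal C(\gamma,\nu)\}$. For each $t$, the value $(g*y)(t)$ is continuous in $g\in L_2$. The supremum can thus be taken over a fixed countable set of rational systems, and (2) with monotone convergence gives

$$\|\mathcal M_{\gamma,\nu}y\|_2\le\sqrt{8\gamma\nu}\,\|y\|_2 .$$

Apply Lemma 2 to $G_k-G_k(\infty)$, whose gain is at most $2\gamma$. For all $k$ and $L$ we obtain the pointwise bound

$$|G_k^{[L]}y|\le\delta|y|+c\,\mathcal M_{\gamma,\nu}y+c\sum_{i\in\mathbb Z}\mathcal M_{2^i\gamma,\lambda_i\nu}\,y .$$

Since $\sum_i(2^i\lambda_i)^{1/2}=\sum_i\min(2^{-i},2^{i/3})<\infty$, inequality (3) follows. ∎

**Proof of Th. 2.** Under condition 2, divide the bank into the devices of order $0$ and those with order in $[2^i,2^{i+1})$, $i\ge0$. Apply (1) and (2) to each group and add the squares. By monotonicity of $\psi$,

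$$\psi(0)^2+16\sum_{i\ge0}2^i\psi(2^i)^2\le32\|\psi\|^2 .$$

Since $\sqrt{32}<6$, under either condition the left-hand side of (2) is at most $\beta\|y\|_2$, with $\beta\|W\|_\infty<1$. Under the strengthened conditions the same holds for (3). In every case $\delta\|W\|_\infty<1$, so the loop is regular.

Take a trajectory, and replace $u$ and $y$ by zero for $t<0$. For $t\ge0$,

$$y=Wu+y^0,\qquad u(t)=\big(G_{k(t)}^{[L(t)]}y\big)(t)+u^0(t).$$

Here $y^0$ and $u^0$ come from the states at time $0$ and decay exponentially. The number $L(t)$ is the time since device $k(t)$ was last started, and $L(t)=\infty$ in the standby case. By causality,

$$\|u\|_{L_2[0,T]}\le\beta\|W\|_\infty\|u\|_{L_2[0,T]}+\beta\|y^0\|_2+\|u^0\|_2$$

for all $T$. Hence $u,y\in L_2$. For some $\lambda>0$, the state of the plant and of each running device is bounded by a multiple of

$$e^{-\lambda t}+\int_0^te^{-\lambda(t-\tau)}\big(|u(\tau)|+|y(\tau)|\big)d\tau,$$

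which tends to zero. In each of the finitely many modes, $w$ is a linear function of these states. Thus $w(t)\to0$. ∎

The instability proofs use two lemmas. The first builds on standard arguments about convexification and bounded matrix semigroups (cf. [23], [24]).

**Lemma 3.** *Let $A$ be Hurwitz, let $u$ be bounded and measurable on $\mathbb R$, and put*

$$z_k(t):=\int_0^\infty C_ke^{A\tau}Bu(t-\tau)\,d\tau,\qquad k=1,\dots,N.$$

*Suppose that for some $\eta>0$ and all $t$, the convex hull of the $z_k(t)$ contains the ball of radius $\eta$ about $u(t)$. Then $\dot x=(A+BC_{s(t)})x$ has a solution unbounded on $[0,\infty)$ for some switching signal $s$.*

*Proof:* Put $F_k=A+BC_k$. For $\mu>0$, the function

$$x(t):=e^{\mu t}\int_0^\infty e^{(A-\mu I)\tau}Bu(t-\tau)\,d\tau$$

satisfies $\dot x=Ax+Be^{\mu t}u$ almost everywhere. As $\mu\to0$, we have $e^{-\mu t}C_kx\to z_k$ uniformly. Comparing support functions shows that, for small $\mu$, the convex hull of the $e^{-\mu t}C_kx(t)$ contains the ball of radius $\eta/2$ about $u(t)$. Therefore $x$ is unbounded, and $\dot x$ is almost everywhere a convex combination of the $F_kx$.

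Let $\mathfrak S$ be the semigroup generated by the $e^{F_kt}$, $t\ge0$. If it were bounded, the norm $|v|_*:=\sup_{\Phi\in\mathfrak S}|\Phi v|$ would satisfy $|v+hF_kv|_*\le|v|_*+O(h^2)$ as $h\downarrow0$. By convexity, $|x(t)|_*$ would then be nonincreasing, a contradiction.

The subspace $V$ of vectors with bounded $\mathfrak S$-orbit is therefore proper. Each $\Phi\in\mathfrak S$ is invertible and maps $V$ into $V$, so it also preserves the complement of $V$. Starting from $x_0\notin V$, we can thus choose $\Phi_i\in\mathfrak S$ successively with $|\Phi_i\cdots\Phi_1x_0|\ge i$. Concatenate the corresponding finite switching sequences. Solutions grow at most exponentially, so the total duration is infinite and the result is a switching signal. ∎

**Lemma 4.** *Let $\omega_1,\dots,\omega_n$ be distinct positive multiples of $2\pi/T$, and let $Z_1,\dots,Z_n$ be complex matrices. For $\alpha>0$,*

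$$F_\alpha(\xi):=\sum_{i=1}^n\Big(\frac{\alpha Z_i}{\xi+\alpha-j\omega_i}+\frac{\alpha\bar Z_i}{\xi+\alpha+j\omega_i}\Big)$$

*is real, stable and strictly proper, of degree at most $2\sum_i\mathrm{rank}\,Z_i$. As $\alpha\to0$, we have $\|F_\alpha\|_\infty\to\max_i\|Z_i\|$. If $f$ is real, bounded and $T$-periodic, with Fourier coefficient $f_i$ at $\omega_i$, then $F_\alpha f\to\sum_i2\,\mathrm{Re}(Z_if_ie^{j\omega_it})$ uniformly.*

*Proof:* The degree bound follows from the partial fractions. At each frequency, all but at most one of the $2n$ terms are $O(\alpha)$, uniformly in the frequency. This gives the limit of the norm. Finally, the averages $\alpha\int_0^\infty e^{-\alpha\tau}p(t-\tau)d\tau$ of a bounded periodic function $p$ converge uniformly to its mean. Apply this to $p(t)=f(t)e^{\mp j\omega_it}$. ∎

**Proof of Th. 3.** In both parts every $G_kW$ is strictly proper. The open-loop cascade of plant and bank then has the form required in Lemma 3, with $z_k=G_kWu$. An unbounded state forces $w$ to be unbounded, since the states are those of stable systems driven by $u$ and $y$. It thus suffices to verify the convex hull condition. That condition survives small uniform perturbations of the $z_k$, with a smaller $\eta$.

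*Part 1.* Let $n$ be the largest power of two with $2n\le d$. Then $4n\ge d+1$, so we can choose $0<\gamma'<\gamma$ and $0<a<\|W\|_\infty$ with $\gamma'an>\sqrt{2n}$.

Choose a complex unit vector $v$ and an interval of positive frequencies on which $|W(j\omega)v|>a$. In this interval take $n$ consecutive multiples $\omega_1,\dots,\omega_n$ of $2\pi/T$, for some large $T$. Write $W(j\omega_i)v=a_iq_i$, with $a_i>a$ and $|q_i|=1$. With the signs of (F3), define

$$u(t):=\mathrm{Re}\sum_{i=1}^n\epsilon_i\,v\,e^{j\omega_it},\qquad\text{so that }|u(t)|\le\sqrt{2n}.$$

For a real unit vector $b$ and $\theta\in[0,T]$, take the device of Lemma 4 with $Z_i=\gamma'\epsilon_ie^{-j\omega_i\theta}bq_i^*$. Its order is at most $2n\leq d$. As $\alpha\to0$, its gain tends to $\gamma'$ and its response to $Wu$ tends uniformly to

$$\gamma'\,b\sum_{i=1}^na_i\cos\omega_i(t-\theta).$$

When $\theta\equiv t \pmod T$, this is a multiple of $b$ with coefficient greater than $\gamma'an>\sqrt{2n}$.

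Let $(b,\theta)$ range over a sufficiently fine finite net, and then take $\alpha$ sufficiently small. All gains are then at most $\gamma$. For some $\eta>0$ and every $t$, the outputs have a convex hull containing the ball of radius $\sqrt{2n}+\eta$ about $0$, and hence the ball of radius $\eta$ about $u(t)$.

*Part 2.* If $\psi(0)>1$, take $W=1/(\xi+1)$ and the single device $G_1=\psi(0)$. Otherwise, let $T$ be the first integer with $S^2:=\sum_{d=1}^T\psi(d)^2\ge64$. Then $T\ge64$ and $\psi(T)>0$. We construct a plant that compresses a long input into a pulse, and devices that rebuild the input from delayed copies of the pulse.

For signs $\epsilon_1,\dots,\epsilon_T$, let $u$ be $T$-periodic with $u=\epsilon_d\psi(d)$ on $[d-1,d)$. Put $n=\lfloor T/2\pi\rfloor$ and $\omega_i=2\pi i/T\le1$ for $i=1,\dots,n$. The corresponding Fourier coefficients are

$$u_i=\frac{\sin(\omega_i/2)}{\omega_i/2}\,\frac{\zeta_i}T,\qquad\zeta_i:=\sum_{d=1}^T\epsilon_d\psi(d)e^{-j\omega_i(d-1/2)} .$$

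For independent uniform random signs, $\mathbb E|\zeta_i|^2=S^2$ and $\mathbb E|\zeta_i|^4\le3S^4$. Hölder's inequality gives $\mathbb E|\zeta_i|\ge S/\sqrt3$. Hence some choice of signs satisfies

$$\sum_{i=1}^n2|u_i|\ \ge\ \Big(\frac1\pi-\frac2T\Big)\frac{0.95\,S}{\sqrt3}\ \ge\ 1.2 .$$

Apply Lemma 4 with scalars $Z_i$ of modulus one such that $Z_iu_i=|u_i|$, and put $W:=F_\alpha/\|F_\alpha\|_\infty$. As $\alpha\to0$, the signal $Wu$ tends uniformly to

$$y(t):=\sum_{i=1}^n2|u_i|\cos\omega_it .$$

Let the bank consist of the devices $\pm\psi(d)E_d(\theta\xi)$, where $1\le d\le T$ and $\theta$ is a multiple of $0.01$ in $(d-1,d]$. This bank complies with $\psi$. Given $t\in[d-1,d)$, choose such a $\theta$ with $|t-\theta|\le0.01$. By (F5), the response of $E_d(\theta\xi)$ to $y$ at time $t$ is

$$\sum_{i=1}^n2|u_i|\,\mathrm{Re}\big(E_d(j\theta\omega_i)e^{j\omega_it}\big)\ \ge\ 1.2\,\big(0.99-\tfrac18\big)\ >\ 1.03 .$$

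The convex hull of the outputs therefore contains $[-1.03\psi(d),1.03\psi(d)]$, and so contains the interval of radius $0.03\psi(T)$ about $u(t)$. By periodicity this holds for every $t$. Taking $\alpha$ small completes the proof. ∎

**Proof of Th. 4.** Since $\delta\|W\|_\infty<1$, each $R_kR_0^{-1}$ is biproper. The state map $X$ in (5) is therefore common to all modes. With $D_k:=G_k(\infty)W(\infty)$, there are constant $C_k$ such that $R_0-R_k=C_kX+D_kR_0$. By (5),

$$G_kW=C_k(\xi I-A)^{-1}B+D_k .$$

Between switches, put $x=X(\frac d{dt})w$ and $u=R_0(\frac d{dt})w$. Then $x$ is continuous, and the SLDS is equivalent to

$$\dot x=Ax+Bu,\qquad u=C_{s(t)}x+D_{s(t)}u .\tag{8}$$

With $u$ replaced by zero for $t<0$, this gives $u(t)=(G_{s(t)}Wu)(t)+C_{s(t)}e^{At}x(0)$ for $t\ge 0$. As in the proof of Th. 2, $u\in L_2$ and $x(t)\to0$. In each mode $w$ is a linear function of $x$, so $w(t)\to0$. ∎

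**Proof of Prop. 1.** Condition (4) holds because $\varepsilon<1/3$. The state map with entries $a_kR_0/(\xi+a_k)$ gives the modes

$$\dot x=Ax\pm\varepsilon bx_k,\qquad A=-\mathrm{diag}(a_k),\quad b=\mathrm{col}(a_k).$$

Along each mode, a quadratic MLF reduces to a quadratic form in $x$. Every transition is possible at every state, so these forms all equal one form $x^\top Kx$, with $K\ge0$.

Put $\Omega:=-(A^\top K+KA)$ and $\ell(x):=b^\top Kx$. The derivative conditions give

$$2\varepsilon|x_k\ell(x)|\le x^\top\Omega x=:|x|_\Omega^2\qquad\text{for all }x\text{ and }k.\tag{9}$$

Moreover $\Omega\ne0$, since otherwise all the derivatives would vanish identically.

The vectors $v_i:=(a_iI-A)^{-1}b$ have entries $m_{ki}:=a_k/(a_k+a_i)$. They form a basis, by the nonsingularity of Cauchy matrices. Also

$$|v_i|_\Omega^2=2\ell(v_i)-2a_iv_i^\top Kv_i\le2\ell(v_i).$$

Choose $r$ maximising $\ell(v_r)=:\lambda$. Then $\lambda>0$, $0\le\ell(v_i)\le\lambda$ and $|v_i|_\Omega\le\sqrt{2\lambda}$. Polarising (9) gives

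$$\Big|x_k+m_{kr}\frac{\ell(x)}\lambda\Big|\le\frac{\sqrt{2\lambda}}{\varepsilon\lambda}\,|x|_\Omega .$$

It follows that $m_{ki}+m_{kr}\ell(v_i)/\lambda=\langle p_k,q_i\rangle$, where $q_i=\Omega^{1/2}v_i$ and $|p_k|\le\sqrt{2\lambda}/(\varepsilon\lambda)$.

We now test against the Hilbert matrix, as in the lower bound for triangular truncation [15]. Apply (F4) to $\langle p_k,q_i\rangle$, and to the product of $m_{kr}$ and $\ell(v_i)/\lambda$, both of which lie in $[0,1]$. This gives

$$\pi n\Big(\frac2\varepsilon+1\Big)\ge\sum_{k\ne i}\frac{m_{ki}}{k-i}=\sum_{k>i}\frac1{k-i}\,\frac{a_k-a_i}{a_k+a_i}\ge\frac12\sum_{l=1}^{n-1}\frac{n-l}l\ge\frac n2(\ln n-1).$$

Hence $\ln n\le1+2\pi+4\pi/\varepsilon<16/\varepsilon$, a contradiction. ∎

**Proof of Th. 5.** *Part 1.* Take $R_0=R_1$, $W=1$ and $G_k=1-R_k/R_1$, so that $\delta=0$. We have

$$|G_k(j\omega)-G_k(-j\omega)|=2\Big|\mathrm{Im}\frac{R_k(j\omega)}{R_1(j\omega)}\Big|\le2\vartheta(1+\gamma).$$

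By App. I-C, $\nu\le2n\vartheta(1+\gamma)<(1+\gamma)/6$ and $\gamma\le2\nu$. Thus $\gamma<1/2$, $\nu<1/4$ and $\kappa<1$, and Th. 4 applies.

*Part 2.* For a function $q$ on $[-1,1]$, put

$$u(t):=q(\cos t),\qquad u_0:=\frac1{2\pi}\int_0^{2\pi}u\,dt,\qquad u_1:=\frac1\pi\int_0^{2\pi}u\cos t\,dt .$$

The functionals $q\mapsto u_0$ and $q\mapsto u_1$ are linearly independent on the continuous functions supported in $(-1,0)$. Add a suitable such function to the constant $-1$, and approximate uniformly by a polynomial. We obtain a polynomial $q$ that is negative on $[-\rho,1]$ for some $\rho>0$, and for which $u_0>0$ and $u_1>0$.

Fix $K>1$ so large that $u+(K-1)u_0>0$ everywhere, and $u+(K-1)u_1\cos t<0$ wherever $\cos t\le-\rho$. At every $t$, the three functions

$$u+(K-1)u_0,\qquad u+(K-1)u_1\cos t,\qquad u\tag{10}$$

include a positive value and a negative value. By compactness, this holds with a uniform margin. Neither $q$ nor $K$ depends on $n$.

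Let $m=\lfloor n/3\rfloor$ and

$$F(\xi):=\prod_{i=1}^m\frac{\xi+K^{1/m}e^i}{\xi+e^i}.$$

Then $F(0)=K$ and $F(\infty)=1$. Since $\sum_{i\in\mathbb Z}1/(2\cosh(x-i))\le(1+\pi)/2$ for all $x$, we have for $\omega\neq0$

$$|\arg F(j\omega)|\le\sum_{i=1}^m\int_0^{(\ln K)/m}\frac{dx}{2\cosh(\ln|\omega|-i-x)}\le\frac{3\ln K}m .$$

For $\alpha>0$ define

$$H_1(\xi):=F(\xi/\alpha),\qquad H_2(\xi):=F\Big(\frac{\xi^2+1}{\alpha\xi}\Big),\qquad H_3:=1 .$$

The functions $H_1$ and $H_2$ are ratios of monic Hurwitz polynomials, of degrees $m$ and $2m$ respectively. Let $R_0$ be the product of their denominators and $(\xi+1)^{n-3m}$, and put $R_k:=H_kR_0$. These polynomials are monic and Hurwitz of degree $n$, and

$$\vartheta\le\frac{6\ln K}m\le\frac{30\ln K}n .$$

We have $H_1(0)=H_2(\pm j)=K$. At all other integer frequencies, $H_1$ and $H_2$ tend to $1$ as $\alpha\to0$. Since $u$ is a cosine polynomial, the signals $H_ku$ converge uniformly to the functions (10).

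In (8) we now have $D_k=0$ and $C_k(\xi I-A)^{-1}B=1-H_k$, so that $z_k=u-H_ku$. For small $\alpha$, Lemma 3 gives a trajectory with unbounded state $x$.

Finally, $|w^{(n)}|$ is bounded on $[t,t+1]$ by a fixed multiple of $|x(t)|$. Taylor's formula on a sufficiently short interval then bounds $|x(t)|$ by a fixed multiple of $\sup_{[t,t+1]}|w|$. Hence $w$ is unbounded. ∎
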